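# Memory and Order Dependence in the Recursive Computation of Means on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The incremental estimator iFEE of Cheng, Ho, Salehian and Vemuri averages manifold-valued data while storing a single point, but its output depends on the order of the data. We determine when this defect can be repaired. Call an averaging rule *stable* if moving one of $k$ samples by $\delta$ moves the output by $O(\delta/k)$. We prove that a Hadamard manifold carries a stable, order-independent rule with bounded memory if and only if it is doubling. On every other Hadamard manifold, a stable rule with $r$ real registers can be displaced, by reordering alone, by $\Omega(1/r)$ times the radius of the data. On non-flat irreducible symmetric spaces of either curvature sign, we show that a locally stable, equivariant, order-independent rule that averages correctly along geodesics must remember its entire input. Finally, every geometric mean of $n\times n$ positive-definite matrices satisfying the Ando–Li–Mathias axioms needs exactly $k(\frac{n(n+1)}2-1)+1$ registers after $k$ samples. Only the determinants can be compressed.

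**Key words:** Incremental algorithm, Fréchet mean, matrix geometric mean, order dependence, symmetric space

## 1 Introduction

Diffusion tensors, covariance descriptors, directions and subspaces are points of Riemannian manifolds, and most algorithms that process them compute averages. When such data arrive as a stream, one would like to update the average without keeping the past. In $\mathbb R^d$ the formula

$$\mathbf m_k=\mathbf m_{k-1}+\tfrac1k(x_k-\mathbf m_{k-1})\tag{1}$$

does this. Its memory is bounded, its result does not depend on the order of the samples, and each sample has influence $1/k$.

Let $\mathscr M$ be a Hadamard manifold, that is, a complete, simply connected manifold of non-positive sectional curvature. The Fréchet mean, which minimizes $\sum_i d^2(\cdot,x_i)$, retains the last two properties, but it is computed from all the data. Cheng, Ho, Salehian and Vemuri [1] study iFEE, which reads Equation 1 as a move of relative length $1/k$ along a geodesic. It retains the first and third properties. They single out the loss of order independence as the qualitative difference from the Euclidean case. Their experiments also include two order-independent recursive means of matrices, each of which gives up something else.

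This raises the question of whether a better recursion exists. It might carry auxiliary variables, and it might compute a mean other than Fréchet's. We allow both possibilities and prove three results.

1. The three properties of Equation 1 can coexist on $\mathscr M$ exactly when $\mathscr M$ is doubling. Otherwise there is an explicit trade-off between memory and order dependence (Theorem 1).
2. For equivariant rules that average correctly along geodesics, the obstruction appears in every small ball of a non-flat irreducible symmetric space. Order independence then forbids forgetting anything except the order itself (Theorem 2).
3. All geometric means of matrices in the sense of Ando, Li and Mathias [2] have the same memory requirement, which we compute exactly (Theorem 3).

The first result uses the Borsuk–Ulam theorem to find two inputs that the algorithm confuses, and then exploits the confusion repeatedly. For the other two, we show that a single confusion, moved around by isometries, imposes a system of differential equations with a finite-dimensional solution space.

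## 2 Algorithms and Memory Analysis

### 2.1 Rules and Recursions

Let $\mathscr M$ be a complete Riemannian manifold with distance $d$. A *sample* is a finite ordered list of points. A *rule* is a sequence of maps $\mathbf m_k:\mathscr M^k\to\mathscr M$ with $\mathbf m_k(x,\dots,x)=x$. No relation between different values of $k$ is assumed. For $L\ge1$, the rule is *$L$-stable* on $D\subset\mathscr M$ if

$$d(\mathbf m_k(\mathbf x),\mathbf m_k(\mathbf x'))\le\frac Lk\sum_{i=1}^k d(x_i,x_i')\qquad(k\ge1,\ \ \mathbf x,\mathbf x'\in D^k).\tag{2}$$

It is *stable* if this holds on $\mathscr M$ for some $L$. It is *locally stable* if this holds on each bounded set, with $L$ depending on the set. On a Hadamard manifold, iFEE is 1-stable by convexity of the distance and induction. The Fréchet mean is 1-stable by [3, Theorem 6.3].

The *order defect* is

$$\omega_k(D)=\sup\{d(\mathbf m_k(\mathbf x),\mathbf m_k(\mathbf x')):\ \mathbf x\in D^k,\ \mathbf x'\text{ a reordering of }\mathbf x\}.$$

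A rule is *order independent* if all its defects vanish. It is *equivariant* if it commutes with the identity component of the isometry group. It is *arithmetic on geodesics* if $\mathbf m_k(\gamma(t_1),\dots,\gamma(t_k))=\gamma(\frac1k\sum t_i)$ for every minimizing geodesic segment $\gamma$.

A *recursion* for the rule, with $r_k$ *registers* at step $k$, is a sequence of continuous state maps $s_k:\mathscr M^k\to\mathbb R^{r_k}$ such that

- $s_{k+1}(x_1,\dots,x_{k+1})$ is a function of $s_k(x_1,\dots,x_k)$ and $x_{k+1}$;
- $\mathbf m_k$ is a function of $s_k$.

The update and output functions are arbitrary and may depend on $k$. Continuity of $s_k$ excludes packing many real numbers into the digits of one.

Two samples $\mathbf y,\mathbf y'$ of equal length are *interchangeable* if the rule gives the same output on $(\mathbf y,\mathbf z)$ and $(\mathbf y',\mathbf z)$ for every continuation $\mathbf z$, including the empty one. Samples with the same state are interchangeable, whether or not the state map is continuous. For an equivariant rule, the group action preserves interchangeability.

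### 2.2 The Example of $\mathbb P(n)$

Let $n\ge2$, and let $\mathbb P(n)$ be the space of symmetric positive-definite matrices with $d(x,y)=\|\log(x^{-1/2}yx^{-1/2})\|_F$. It is the Riemannian product of a line and the irreducible symmetric space $\mathbb P_1(n)$ of matrices of determinant one. The latter contains a totally geodesic hyperbolic plane. For large $R$, a ball of radius $R$ therefore contains $e^{cR}$ points at mutual distances at least $R/3$, for some $c>0$.

An *ALM mean* is a rule on $\mathbb P(n)$ each of whose maps satisfies the axioms of [2]. We need only five of them:

- (A1) $\mathbf m_k(\mathbf x)=(x_1\cdots x_k)^{1/k}$ for commuting matrices;
- (A2) $\mathbf m_k(a_1x_1,\dots,a_kx_k)=(a_1\cdots a_k)^{1/k}\mathbf m_k(\mathbf x)$ for scalars $a_i>0$;
- (A3) order independence;
- (A4) monotonicity in each argument for the positive-semidefinite order;
- (A5) equivariance under congruences $x\mapsto gxg^\top$.

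The Fréchet mean and the means of [2, 4] are examples.

It is well known that these axioms imply stability. If $\delta_i=d(x_i,x_i')$, then $e^{-\delta_i}x_i\preceq x_i'\preceq e^{\delta_i}x_i$. By (A2) and (A4), the outputs satisfy the same inequalities with exponent $\frac1k\sum\delta_i$. Hence Equation 2 holds with $L=\sqrt n$.

### 2.3 Analysis on General Hadamard Manifolds

A metric space is *doubling* if, for some $N$, every ball of radius $3R$ is covered by $N$ balls of radius $R$. Non-flat examples include the smooth metrics $d\varrho^2+f(\varrho)^2g_{\mathrm{sphere}}$ with $f$ convex and $f'$ bounded. The space $\mathbb P(n)$ is not doubling.

**Theorem 1.** *Let $\mathscr M$ be a Hadamard manifold.*

*(a) If $\mathscr M$ is doubling, it carries a stable, order-independent rule that has a recursion with a bounded number of registers.*

*(b) If $\mathscr M$ is not doubling, then for all $L\ge1$ and all integers $r\ge1$ there is a ball $B$, of some radius $R$, with the following property. If $k\ge30000L^2r$, every $L$-stable rule that has a recursion with at most $r$ registers during the first $k$ steps satisfies*

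$$\omega_k(B)\ \ge\ \frac{R}{2000\,L\,r}.$$

*On $\mathbb P(n)$ one can take $R=O(r\log(2Lr))$.*

In case (b), order independence thus requires memory linear in $k$. With bounded memory, the order defect does not even tend to zero.

*Proof.* (a) Fix $o\in\mathscr M$. Cover $B(o,3R)$ by $N$ balls of radius $R$, with centers $z_1,\dots,z_N$. Given $x\ne y$ in $B(o,R)$, prolong the geodesic from $x$ through $y$ by a length $2R$ to a point $z$. Choose $i$ with $d(z,z_i)\le R$.

Since $\mathbf{Log}_y$ is 1-Lipschitz, the angle at $y$ between $z$ and $z_i$ is at most $\pi/6$. Along the geodesic, the convex function $d(\cdot,z_i)$ thus has slope at most $-\sqrt3/2$ at $y$, and hence on all of $[x,y]$. It follows that $F_R=(d(\cdot,z_i)-d(o,z_i))_{i\le N}$ satisfies

$$\tfrac{\sqrt3}2\,d(x,y)\le\|F_R(x)-F_R(y)\|\le\sqrt N\,d(x,y)\qquad(x,y\in B(o,R)).$$

Letting $R\to\infty$, the Arzelà–Ascoli theorem gives a map $F:\mathscr M\to\mathbb R^N$ with these bounds everywhere.

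By Lang and Schroeder [5], a Lipschitz map from a subset of Euclidean space to a Hadamard manifold extends to the whole Euclidean space with the same constant. Let $\Psi:\mathbb R^N\to\mathscr M$ extend $F^{-1}$. Then

$$s_k=s_{k-1}+\tfrac1k(F(x_k)-s_{k-1}),\qquad\mathbf m_k=\Psi(s_k)$$

has all the required properties.

(b) Put $q=r+1$ and $\eta=1/(384q^2L)$. Partition the $r$-sphere $S=\{u\in\mathbb R^q:\|u\|_1=1\}$ into $Q$ cells of $\ell_1$-diameter at most $\eta$, with $Q\le(C/\eta)^q$ for an absolute constant $C$.

Since $\mathscr M$ is not doubling, some closed ball $B=B(o,R)$ contains a set $A$ of $N=qQ+1$ points at mutual distances at least $R/3$. On $\mathbb P(n)$, a radius $R=O(\log N)$ suffices.

Let $j=\lfloor k/(72L)\rfloor$. The assumption on $k$ gives

$$j\ge200Lq,\qquad k\le73Lj.\tag{3}$$

*A sphere of inputs.* For $u\in S$, place consecutive intervals $I_1(u),\dots,I_q(u)$ in $[0,j]$, starting at $0$, with lengths $ju_1^+,\dots,ju_q^+$. Set

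$$\tau_{il}(u)=\big(2\,|I_l(u)\cap[i-1,i]|-1\big)^+\qquad(1\le i\le j,\ 1\le l\le q).$$

For each $i$, at most one of these numbers is positive.

Given $a\in A^q$, define a sample $P_a(u)\in B^j$ as follows. If $\tau_{il}(u)>0$, its $i$th point lies at fraction $\tau_{il}(u)$ of the geodesic from $o$ to $a_l$. If there is no such $l$, its $i$th point is $o$. When $u$ is replaced by $u'$, each interval endpoint moves by at most $j\|u-u'\|_1$. Hence

$$\sum_i d(P_a(u)_i,P_a(u')_i)\le R\sum_{i,l}|\tau_{il}(u)-\tau_{il}(u')|\le4qjR\,\|u-u'\|_1.\tag{4}$$

The Borsuk–Ulam theorem, applied to $s_j\circ P_a$, gives $u(a)\in S$ such that $P_a(u(a))$ and $P_a(-u(a))$ are interchangeable. After a change of sign, some coordinate $l(a)$ of $u(a)$ is at least $1/q$.

*Two similar confusions.* Color $a$ by $l(a)$ and by the cell containing $u(a)$. There are $qQ<N$ colors, so one color class has more than $N^{q-1}$ elements. Let $l$ be its coordinate. The class contains distinct tuples $a,b$ that agree outside coordinate $l$. Write

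$$x=a_l,\quad x'=b_l,\quad u=u(a),\quad u'=u(b).$$

Since $I_l(-u)$ has length zero, $P_a(-u)=P_b(-u)$. Consider the chain

$$P_a(u)\ \sim\ P_a(-u)=P_b(-u)\ \approx\ P_b(-u')\ \sim\ P_b(u')\ \approx\ P_b(u).$$

Here $\sim$ denotes interchangeability. By Equation 4, each $\approx$ is a total displacement of at most $4qjR\eta$.

Let $h$ be the number of indices $i$ with $[i-1,i]\subset I_l(u)$. By Equation 3,

$$j\ge h\ge j/q-2\ge j/(2q)\ge100L.$$

Let $P=P_a(u)$, and obtain $P'$ from $P$ by changing these $h$ entries from $x$ to $x'$. Then $P'$ differs from $P_b(u)$ in at most two entries. The chain and stability give, for every continuation $\mathbf z$ of length $k-j$,

$$d(\mathbf m_k(P,\mathbf z),\mathbf m_k(P',\mathbf z))\le(8qj\eta+4)\,LR/k.\tag{5}$$

*Repeating the exchange.* Let $T=\lfloor(k-j)/h\rfloor$. For $0\le t\le T$, let $\mathbf z_t$ consist of $th$ copies of $x'$ and $k-j-th$ copies of $x$. For $t<T$, the sample $(P',\mathbf z_t)$ is a reordering of $(P,\mathbf z_{t+1})$.

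By stability, $\mathbf m_k(P,\mathbf z_0)$ is within $2RLj/k$ of $x$, and $\mathbf m_k(P,\mathbf z_T)$ is within $4RLj/k$ of $x'$. Using Equation 5 and one reordering in each of the $T\le k/h$ rounds, we obtain

$$\frac R3\le d(x,x')\le\frac{6RLj}k+\frac{(8qj\eta+4)LR}h+\frac kh\,\omega_k(B).$$

Each of the first two terms on the right is at most $R/12$. Therefore

$$\omega_k(B)\ge\frac{Rh}{6k}\ge\frac{R}{876\,Lq}\ge\frac R{2000\,Lr}.\qquad\square$$

### 2.4 Analysis on Symmetric Spaces

Theorem 1(b) needs large balls, since on a fixed ball one can average in a coordinate chart. For equivariant rules we now prove a stronger statement, which also holds in positive curvature.

Let $\mathcal P(D)$ be the set of finitely supported probability measures on $D$, with the Wasserstein distance $W_1$. Write $\hat{\mathbf x}$ for the empirical measure of a sample $\mathbf x$. Suppose that a rule is $L$-stable on $D$ and that $\liminf_k\omega_k(D)=0$. Fix a free ultrafilter $\mathcal U$ along which $\omega_k(D)\to0$.

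Optimal transport between two samples of length $k$ is attained by a permutation, so

$$d(\mathbf m_k(\mathbf x),\mathbf m_k(\mathbf x'))\le L\,W_1(\hat{\mathbf x},\hat{\mathbf x}')+\omega_k(D).$$

Since bounded closed sets are compact, the *limit of the rule*

$$\beta(\mu)=\lim_{\mathcal U}\mathbf m_k(\mathbf x^k),\qquad\text{where }\mathbf x^k\in D^k\text{ and }\lim_{\mathcal U}W_1(\hat{\mathbf x}^k,\mu)=0,$$

is well defined on $\mathcal P(D)$. It is $L$-Lipschitz and satisfies $\beta(\delta_x)=x$.

Let $\mathcal Z(D)$ be the space of finitely supported signed measures on $D$ of total mass zero. Call $\nu\in\mathcal Z(D)$ *invisible* if $\beta(\mu+t\nu)=\beta(\mu)$ whenever $t>0$ and both measures are in $\mathcal P(D)$.

When comparing $\beta(\mu)$ with $\beta(\mu+t\nu)$, we may assume that both measures charge every point of a prescribed finite subset of $D$. Indeed, let $\mu_0$ be uniform on that subset, replace $(\mu,t)$ by $((1-\varepsilon)\mu+\varepsilon\mu_0,(1-\varepsilon)t)$, and let $\varepsilon\to0$.

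The first proposition replaces the nonlinear map $\beta$ by linear statistics.

**Proposition 1.** *For any $\mu,\mu'\in\mathcal P(D)$ there is an $L$-Lipschitz function $f:\mathscr M\to\mathbb R$ such that $\int f\,d\nu=0$ for every invisible $\nu$, and*

$$\int f\,d(\mu-\mu')\ge d(\beta(\mu),\beta(\mu')).$$

*Proof.* For $\nu\in\mathcal Z(D)$ define

$$p(\nu)=\sup\{t^{-1}d(\beta(\zeta),\beta(\zeta+t\nu)):\ t>0,\ \ \zeta,\zeta+t\nu\in\mathcal P(D)\}.$$

This is finite and absolutely homogeneous, and $p(\delta_x-\delta_y)\le Ld(x,y)$.

It is also subadditive. To go from $\zeta$ to $\zeta+t(\nu_1+\nu_2)$, we may assume that both measures charge the supports of $\nu_1$ and $\nu_2$. For large $N$, the path that alternates the steps $t\nu_1/N$ and $t\nu_2/N$ stays in $\mathcal P(D)$. Along this path, $\beta$ moves by at most $tp(\nu_1)+tp(\nu_2)$.

By the Hahn–Banach theorem there is a linear functional $\lambda$ with $|\lambda|\le p$ and $\lambda(\mu-\mu')=p(\mu-\mu')$. The last quantity is at least $d(\beta(\mu),\beta(\mu'))$, and $p$ vanishes on invisible measures. Fix $o\in D$, put $f(x)=\lambda(\delta_x-\delta_o)$, and extend $f$ to $\mathscr M$ with the same Lipschitz constant. $\square$

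**Lemma 1.** *If the rule is order independent and $\mathbf y,\mathbf y'\in D^j$ are interchangeable, then $\nu=\sum_i\delta_{y_i'}-\sum_i\delta_{y_i}$ is invisible.*

*Proof.* We may assume that $\mu$ and $\mu+t\nu$ charge all points of $\mathbf y$ and $\mathbf y'$. Take samples $\mathbf x^k$ in the support of $\mu$ with $\hat{\mathbf x}^k\to\mu$. Replace a copy of $\mathbf y$ by a copy of $\mathbf y'$, and do so $\lfloor tk\rfloor$ times.

The relevant multiplicities vary linearly and are of order $k$ at both ends. So for large $k$ a copy of $\mathbf y$ is always available. It can be moved to the front of the sample, so no replacement changes the output. Now pass to the limit. $\square$

From now on, $X$ is a simply connected, irreducible, non-flat symmetric space. Let $G$ be the universal cover of the identity component of its isometry group. We use the following standard facts [6].

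- The Lie algebra $\mathfrak g$ is semisimple.
- Each stabilizer $K_y$ is connected and acts irreducibly on $T_yX$.
- Each geodesic through $y$ has the form $\exp(tZ)y$, where $\operatorname{ad}Z$ is diagonalizable over $\mathbb C$. Such a $Z$ is diagonalizable over $\mathbb C$ in every finite-dimensional representation of $\mathfrak g$.

The main geometric step is the following proposition, which is proved in the appendix.

**Proposition 2.** *Let $y_1,\dots,y_s\in X$ be distinct points whose mutual distances are less than the injectivity radius. There are a finite-dimensional representation $V$ of $G$ and an equivariant map $\Phi:X\to V$ with the following property. Let $\Omega\subset G$ be connected and open, let $O$ be a neighborhood of the identity, and let $f_1,\dots,f_s$ be continuous functions on $X$ with*

$$f_1(gy_1)+\dots+f_s(gy_s)=0\qquad(g\in O\Omega).$$

*Then $f_1=\lambda\circ\Phi$ on $\Omega y_1$ for some $\lambda\in V^*$.*

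To include positive curvature, we let the rule and its recursions be defined only on samples of diameter less than $\rho$, where $0<\rho\le\operatorname{inj}(X)$. Interchangeability then refers to those continuations for which both outputs are defined.

**Theorem 2.** *Consider an equivariant, locally stable rule on $X$ that is arithmetic on geodesics.*

*(a) Suppose it is order independent. Then two interchangeable samples whose union has diameter less than $\rho$ are reorderings of each other. In particular, every recursion has $r_k\ge k\dim X$.*

*(b) Suppose it has a recursion with a bounded number of registers. Then $\liminf_k\omega_k(B)>0$ for every ball $B$ of diameter less than $\rho$.*

*Proof.* We first show that the following is impossible:

$(*)$ There is a nonzero $\nu=\sum_{i\le s}n_i\delta_{y_i}$ such that, for all $g$ near the identity, $g\nu$ belongs to $\mathcal Z(D)$ and is invisible.

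Here $D$ is bounded with diameter less than $\rho$, the $y_i$ are distinct, and all $n_i\ne0$. Assume $(*)$. Choose neighborhoods $O,\Omega$ of the identity, with $\Omega$ connected and open, such that $g\nu$ is invisible for $g\in O\Omega$. Let $\Phi$ be given by Proposition 2, and let $\gamma(t)=\exp(tZ)y_1$ be a short geodesic segment in $\Omega y_1$.

The coordinates of $\Phi(\gamma(t))$ are linear combinations of functions $e^{ct}$ with $c\in\mathbb C$. The function $t$ is not such a combination on any interval. Hence there are finitely supported probability measures $\mu,\mu'$ on $\gamma$ that give the same average to $\Phi$ but different averages to $t$.

Since the rule is arithmetic on geodesics, $\beta(\mu)\ne\beta(\mu')$. Proposition 1 gives a function $f$ with

$$\int f\,d(\mu-\mu')>0,\qquad\sum_in_if(gy_i)=0\quad(g\in O\Omega).$$

By Proposition 2, $f$ is a linear function of $\Phi$ on $\gamma$, so the integral is zero. This contradiction rules out $(*)$.

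(a) Suppose that the two samples are not reorderings of each other. Let $D$ be a small neighborhood of their union. Their images under any $g$ are interchangeable, so Lemma 1 gives $(*)$, which is impossible.

It follows that $s_k$ is injective near any sample of distinct points. Invariance of domain gives $r_k\ge k\dim X$.

(b) Suppose that $r_k\le r$ for all $k$ and that $\liminf\omega_k(B)=0$. Take $D=B$. Let $o$ be its center and $B'$ the concentric ball of half the radius. Put $q=r+1$, choose distinct points $a_1,\dots,a_q\in B'\setminus\{o\}$, and form the samples $P_a(u)$ of length $j$ as in the proof of Theorem 1. As $j\to\infty$, their empirical measures converge, uniformly in $u\in S$, to

$$\mu_u=\sum_lu_l^+\delta_{a_l}+\Big(1-\sum_lu_l^+\Big)\delta_o.$$

Note that $\nu_u:=\mu_u-\mu_{-u}=\sum_lu_l(\delta_{a_l}-\delta_o)$ is nonzero.

Fix an integer $T\ge2$ and put $j=\lfloor k/T\rfloor$. By the Borsuk–Ulam theorem, there is $u_k\in S$ for which $P_a(u_k)$ and $P_a(-u_k)$ are interchangeable. Let $u^T=\lim_{\mathcal U}u_k$.

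Take any $g$ with $gB'\subset B$ and any $\zeta\in\mathcal P(B)$. Apply $g$ to both samples, and append to both the same $k-j$ points approximating $\zeta$. In the limit,

$$\beta\big(\tfrac1Tg\mu_{u^T}+(1-\tfrac1T)\zeta\big)=\beta\big(\tfrac1Tg\mu_{-u^T}+(1-\tfrac1T)\zeta\big).$$

Thus $\beta(\mu+\frac1Tg\nu_{u^T})=\beta(\mu)$ whenever $\mu$ gives mass at least $1/T$ to each of $go,ga_1,\dots,ga_q$.

Pass to a subsequence with $u^T\to u$. Suppose that $\mu$ and $\mu+t\,g\nu_u$ both charge these $q+1$ points. For large $T$, the last identity can be applied $\lfloor tT\rfloor$ times in succession. Letting $T\to\infty$ gives $\beta(\mu+t\,g\nu_u)=\beta(\mu)$. Since $u$ does not depend on $g$, we have $(*)$ again. $\square$

We remark that the first part of the proof also describes the rules that do forget. If $(*)$ holds, then for measures supported near $y_1$ the limit $\beta(\mu)$ depends only on $\int\Phi\,d\mu$. It is thus a function of an ordinary average in a finite-dimensional representation.

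**Theorem 3.** *Consider a stable, order-independent rule on $\mathbb P(n)$ that is equivariant under congruences by $\mathbf{SL}(n)$. Any two interchangeable samples agree up to order and multiplication of their entries by positive scalars. For every ALM mean, the least possible number of registers at step $k$ is*

$$k\Big(\frac{n(n+1)}2-1\Big)+1,$$

*and one recursion attains this for all $k$.*

*Proof.* Write $\mathbb P(n)=X\times\mathbb R$ with $X=\mathbb P_1(n)$, and take $D=\mathbb P(n)$. Write the difference of the counting measures of the two samples as

$$\nu=\sum_{i\le s}\delta_{y_i}\otimes\nu_i,$$

where the $y_i\in X$ are distinct and the $\nu_i$ are signed measures on $\mathbb R$. We must show that each $\nu_i$ has mass zero. Suppose that $\nu_1$ has mass $c\ne0$.

By Lemma 1, every $g\nu$ is invisible. Given $x,x'\in X$, Proposition 1 provides an $L$-Lipschitz $f$ that annihilates all the $g\nu$ and satisfies $f(x,0)-f(x',0)\ge d(x,x')$. Set $f_i=\int f(\cdot,\tau)\,d\nu_i(\tau)$. Then $\sum_if_i(gy_i)=0$ for all $g\in G$.

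By Proposition 2, $f_1$ belongs to a fixed finite-dimensional space $E$, which we may assume contains the constants. Moreover, $f_1$ is $C_1$-Lipschitz and $|f_1-cf(\cdot,0)|\le C_1$, where $C_1$ depends only on $L$ and $\nu$. Hence

$$|f_1(x)-f_1(x')|\ge|c|\,d(x,x')-2C_1.$$

Let $h_1,\dots,h_N$ be a basis, modulo constants, of the Lipschitz functions in $E$. By equivalence of norms, the coefficients of $f_1$ in this basis are bounded independently of $x,x'$. The Lipschitz map $H=(h_1,\dots,h_N):X\to\mathbb R^N$ therefore satisfies

$$\|H(x)-H(x')\|\ge c_2\,d(x,x')-C_2\qquad(x,x'\in X)$$

with $c_2>0$. For large $R$, this bounds the size of an $R/3$-separated subset of a ball of radius $R$ independently of $R$. That contradicts Section 2.2 and proves the first assertion.

Now consider an ALM mean. By the first assertion and (A2), the state determines the unordered list of normalized matrices $x_i/(\det x_i)^{1/n}$ and the product of the determinants. Take a sample of pairwise non-proportional matrices and fix $\det x_2,\dots,\det x_k$. Near that sample, $s_k$ is injective on the resulting submanifold, whose dimension is the stated number. Invariance of domain gives the lower bound.

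Conversely, store the logarithms of the normalized matrices, which have trace zero, together with $\sum_i\log\det x_i$. By (A2), this state determines the mean. $\square$

## 3 Related Work

The estimator in [1] is Sturm's inductive mean [3]. Its convergence for independent samples is well understood. Recent work includes a quantitative $L^1$ strong law [7] and estimates under positive upper curvature bounds [8]. These results analyze particular estimators on random input. Our theorems concern all recursions in the stated classes, on arbitrary input.

The axiomatic study of matrix means goes back to [2], and less expensive constructions were given in [4]. The closest earlier results we know are those of Hansen [9], who characterized non-symmetric geometric means by prescribed updating conditions, and Poloni [10], who studied the limits of building symmetric means by composition and iteration. Theorem 3 places no restriction on how the mean is constructed or updated.

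Several of our tools have precedents.

- The principle that order-independent recursions reduce to sums appears in Kolmogorov's theorem on scalar means [11] and in the reduction of turnstile streaming algorithms to linear sketches [12]. Proposition 1 and Lemma 1 are in this spirit.
- The Borsuk–Ulam theorem is a standard source of lower bounds for continuous encodings [13], including encodings of unordered samples [14].
- The embedding in Theorem 1(a) is a global version of the distance embedding of Lytchak and Nagano [15].
- Reducing a mean value equation to differential equations is classical in Euclidean space [16, 17]. Proposition 2 uses the stabilizers of the points to make this reduction for an arbitrary finite configuration.

## 4 Applications

### 4.1 Comparison of Tensor Means

The segmentation experiment in [1] compares four means. They are iFEE, the Fréchet mean (FM), the recursive symmetrized Kullback–Leibler mean (RKLS), and the recursive Log-Euclidean mean (RLEM). RKLS is the midpoint of the arithmetic and harmonic means, and RLEM is $\exp(\frac1k\sum\log x_i)$. All four are locally stable.

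| | Stable | Order independent | Bounded memory | (A5) | (A1) |
|---|---|---|---|---|---|
| iFEE | yes | no | yes | yes | yes |
| FM | yes | yes | no | yes | yes |
| RKLS | no | yes | yes | yes | no |
| RLEM | no | yes | yes | no | yes |

By Theorem 1, no rule has the first three properties.

By Theorem 2, no locally stable rule has the last four. To see this, restrict the input to $\mathbb P_1(n)$ and normalize the output. Every geodesic is congruent to a diagonal one, so (A1) and (A5) make the rule arithmetic on geodesics.

Thus, among locally stable rules, no row of the table can be improved by changing a "no" to a "yes".

### 4.2 Application to K-means Clustering

In [1], cluster centers are updated as matrices enter and leave clusters. Suppose that a center is required to be an ALM mean of the current members. By Theorem 3, the state kept for that cluster must determine every member up to scale, even if only insertions occur.

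This conclusion does not need continuity. If the inputs come from a set of $N$ pairwise non-proportional matrices, an exact deterministic algorithm needs at least $\binom{N+k-1}k$ states at step $k$.

### 4.3 Application to Positively Curved Manifolds

Theorem 2 covers spheres of dimension at least two, complex Grassmannians, and simply connected compact simple Lie groups. Since $\rho$ is arbitrary, confining the data to a small ball does not remove the obstruction.

## 5 Conclusions

On a Hadamard manifold, stability, order independence and bounded memory are compatible exactly when the manifold is doubling. On $\mathbb P(n)$, the order dependence observed in [1] is therefore shared by every stable recursion with bounded memory. An ALM mean avoids it only by retaining every sample up to scale.

We have not determined whether the rate $1/r$ in Theorem 1(b) can be attained on $\mathbb P(n)$. Our results concern deterministic rules.

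## APPENDIX

We prove Proposition 2. The plan is to eliminate $f_2,\dots,f_s$ by differentiation, and then to show that the remaining equations for $f_1$ have finite type.

*Proof.* Let $\mathcal D_y$ be the space of linear functionals on $C^\infty(X)$ that depend only on finitely many derivatives at $y$. A functional of order $e$ has a principal symbol in $\operatorname{Sym}^e(T_yX)$.

Regard $Z\in\mathfrak g$ as the vector field $Zf=\frac d{dt}\big|_{0}f\circ\exp(tZ)$. The formula $(ZT)(f)=T(Zf)$ makes $\mathcal D_y$ a $\mathfrak g$-module. There are two cases.

- If $Z(y)=0$, then $Z$ preserves each finite-dimensional space of functionals of bounded order. So each $T\in\mathcal D_y$ is killed by some monic polynomial in $Z$.
- If $Z(y)\ne0$, then $Z$ raises the order of each nonzero functional by one and multiplies its symbol by $Z(y)$.

*Elimination.* For each $i\ge2$ there is $Z_i\in\mathfrak g$ with

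$$Z_i(y_i)=0,\qquad v_i:=Z_i(y_1)\ne0.$$

Otherwise the connected group $K_{y_i}$ would fix $y_1$. It would then fix the nonzero vector $\mathbf{Log}_{y_i}y_1$, contrary to irreducibility and $\dim X\ge2$.

Start with the tuple $(\delta_{y_1},\dots,\delta_{y_s})$. For $i=2,\dots,s$ in turn, apply to all entries a monic polynomial in $Z_i$ that kills the current $i$th entry. The result is $(T,0,\dots,0)$, where $T\in\mathcal D_{y_1}$ has symbol

$$v_2^{e_2}\cdots v_s^{e_s}\tag{6}$$

for some integers $e_i\ge0$. Let $\mathcal J\subset\mathcal D_{y_1}$ be the submodule generated by $T$, and put $V=\mathcal D_{y_1}/\mathcal J$.

*The space $V$ is finite-dimensional.* Every tangent vector at $y_1$ has the form $Z(y_1)$. So the symbols of elements of $\mathcal J$ span a graded ideal $I\subset\operatorname{Sym}(T_{y_1}X)$.

The elements of $\mathcal J$ of order at most $e$ form a finite-dimensional space invariant under the Lie algebra of $K=K_{y_1}$. Since $K$ is connected, this space is $K$-invariant, and hence so is $I$.

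Let $\xi$ be a complex covector at which all elements of $I$ vanish. By Equation 6 and invariance,

$$\prod_i\xi(\kappa v_i)^{e_i}=0\qquad\text{for all }\kappa\in K.$$

The factors are analytic functions on a connected manifold, so one of them vanishes identically. By irreducibility, the orbit $Kv_i$ spans $T_{y_1}X$. Thus $\xi=0$. By Hilbert's Nullstellensatz, $I$ contains all homogeneous polynomials of sufficiently large degree. Every functional is therefore congruent modulo $\mathcal J$ to one of bounded order, and $\dim V<\infty$.

Since $G$ is simply connected, the action of $\mathfrak g$ on $V$ integrates to a representation $\pi$. The class $[\delta_{y_1}]$ is fixed by $K$. Hence

$$\Phi(gy_1)=\pi(g)[\delta_{y_1}]$$

defines an equivariant map $\Phi:X\to V$.

*Smooth solutions.* Suppose that the $f_i$ are smooth and that $\sum_if_i(gy_i)=0$ for $g\in\Omega$. If a tuple $(T_i)$ satisfies $\sum_iT_i(f_i\circ g)=0$ on $\Omega$, then so does $(ZT_i)$. This follows by replacing $g$ with $g\exp(tZ)$ and differentiating at $t=0$.

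By the elimination step, $J(f_1\circ g)=0$ for all $J\in\mathcal J$ and $g\in\Omega$. So $\lambda_g([J])=J(f_1\circ g)$, for $J\in\mathcal D_{y_1}$, defines an element $\lambda_g\in V^*$. It satisfies

$$\frac d{dt}\Big|_0\lambda_{g\exp(tZ)}=\lambda_g\circ d\pi(Z).$$

Therefore $\lambda_g\circ\pi(g)^{-1}$ is a constant $\lambda$ on the connected set $\Omega$, and

$$f_1(gy_1)=\lambda_g([\delta_{y_1}])=\lambda(\Phi(gy_1))\qquad(g\in\Omega).$$

*Continuous solutions.* For a smooth probability density $\varphi$ with compact support in $O$, put

$$f_i^\varphi(x)=\int_G\varphi(h)f_i(hx)\,dh.$$

These functions are smooth because $G$ acts transitively, and they satisfy the equation for $g\in\Omega$. Hence the restriction of $f_1^\varphi$ to $\Omega y_1$ lies in the finite-dimensional space $\{\lambda\circ\Phi|_{\Omega y_1}:\lambda\in V^*\}$. This space is closed under pointwise limits. As the support of $\varphi$ shrinks to the identity, $f_1^\varphi$ converges pointwise to $f_1$, which completes the proof. $\square$
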